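\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,enumitem}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\F}{\mathbb F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\leb}{\mathcal L^1}
\newcommand{\haus}{\mathcal H^1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ang}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Finite subsets and minimal networks]{Finite subsets and minimal networks of Carnot--Carath\'eodory spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which finite metric spaces embed isometrically in a Carnot--Carath\'eodory space. The existence of tangent lines to geodesics gives a parity obstruction, and we show that there is no other: every finite metric space free of this obstruction embeds in a Carnot group. We also show that every non-planar star of horizontal segments is a length-minimizing network in a free Carnot group of large step, so that junctions can have any degree and arbitrarily small angles. The $120^\circ$ law holds in Carnot groups of step $2$ and fails in step $3$.
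\end{abstract}

\maketitle

\section{Introduction}

Let $X_1,\dots,X_r$, $r\ge2$, be smooth vector fields on a connected manifold $M$, and assume that they are pointwise linearly independent and bracket generating. A Lipschitz curve $\gamma$ is \emph{horizontal} if $\dot\gamma=\sum_ih_iX_i(\gamma)$ a.e. The function $h$ is its \emph{control} and $\int|h|\,dt$ is its length. The infimum of the lengths of horizontal curves with given end-points is a distance $d$, and $(M,d)$ is called a \emph{Carnot--Carath\'eodory (CC) space}. Curves realizing the distance are \emph{length minimizers}, and we parametrize them by arclength. The model spaces are the Carnot groups, whose first layer will always carry a Euclidean norm.

Few properties of length minimizers are known to hold in every CC space. Developing the method of \cite{LM}, Hakavuori and Le Donne \cite{HL16} excluded corners. Monti, Pigati and Vittone \cite{MPV} then showed that at each interior time some blow-up of a minimizer is a straight line; see also \cite{HL23}. In the opposite direction, minimizers can fail to be smooth \cite{CJ}, can have merely H\"older continuous controls \cite{CLN}, and can branch \cite{MR}, even in Carnot groups \cite{RSS}.

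We ask what these results imply for the distance itself, and what remains of them when more than two geodesics meet. Let $(K,d)$ be a finite metric space. For $b\in K$, let $O_b$ be the graph on $K\setminus\{b\}$ in which $a$ and $c$ are adjacent when
\[
d(a,b)+d(b,c)=d(a,c).
\]
If $K$ lies in a CC space, the theorem of \cite{MPV} forces adjacent vertices to be seen from $b$ in opposite directions, at suitable scales. Hence $O_b$ has no odd cycles. Our main result says that this is the only restriction on the mutual distances of finitely many points.

\begin{theorem}\label{thm:finite}
For a finite metric space $K$ the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $K$ is isometric to a subset of a Carnot group;
\item $K$ is isometric to a subset of a Carnot--Carath\'eodory space;
\item the graph $O_b$ is bipartite for every $b\in K$.
\end{enumerate}
\end{theorem}

In particular, every finite subset of a CC space occurs exactly, without any blow-up, in a Carnot group. So does every finite space whose triangle inequalities are strict. These spaces are dense, so a closed condition on finitely many distances that holds in all Carnot groups holds in all metric spaces. Each single Carnot group does satisfy nontrivial conditions of this kind, such as Markov convexity \cite{Li}.

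Condition (iii) is weaker than its Riemannian analogue. It holds for the space $\{a,b,c,c'\}$ with $d(a,c)=d(a,c')=2$ and all other distances equal to $1$, which forces geodesics to branch. It also cannot be tested on subsets of bounded size. Indeed, put a point $b$ at distance $1$ from the vertices of an odd cycle, and give two vertices distance $2$ if they are adjacent and $3/2$ otherwise. This space embeds in no CC space, while each proper subset embeds in a Carnot group.

Our second result concerns the one-dimensional Plateau, or Steiner, problem. A \emph{minimal network} spanning a finite set is a compact connected set that contains it and has the least possible measure $\haus$. In a Riemannian manifold, the edges of a minimal network meet in threes at angles of $120^\circ$. Since corners can always be shortened in a CC space, one may expect some law of this kind to survive.

Let $\F_s(V)$ be the free Carnot group of step $s$ whose first layer is the Euclidean space $V$. The \emph{star} determined by distinct unit vectors $v_1,\dots,v_N\in V$ is the set
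\[
\{\exp(tv_i):0\le t\le1,\ 1\le i\le N\}\subset\F_s(V).
\]

\begin{theorem}\label{thm:stars}
Assume that $v_1,\dots,v_N$ span a space of dimension at least $3$. Then, for all large $s$, their star is the unique minimal network spanning $\exp(v_1),\dots,\exp(v_N)$ in $\F_s(V)$.
\end{theorem}

Thus minimal cones can have any number $N\ge3$ of legs, need not be balanced, and can have all their legs in an arbitrarily narrow cone. This happens although any two non-opposite legs form a corner, which by itself is not minimizing. We also find the step at which the classical law breaks down.

\begin{theorem}\label{thm:step}
In a Carnot group of step $2$, every branch point of a minimal network has exactly three edges, meeting at $120^\circ$. In $\F_3(\R^3)$ there are stars with three legs that are minimal networks and whose angles are all smaller than $120^\circ$.
\end{theorem}

The closest earlier result is due to Le Donne and Z\"ust \cite{LZ}. Using the theorem of Hambly and Lyons \cite{HaL}, they showed that $\F_s(V)$ tends to a metric tree as $s\to\infty$. It follows that stars are almost minimal for large $s$. The same is true of corners, so the limit does not decide exact minimality in any finite step. Theorem \ref{thm:finite} has a further difficulty, because cycles of geodesics have to close up in the group; compare the discussion of geodesic loops and isometric circles by Le Donne and Paddeu \cite{LP}. The branching that the theorem requires was first found in Carnot groups in \cite{RSS}, by a different construction.

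Let us describe the proofs. Among the goals of a regularity theory in the style of De Giorgi, \cite{MPV} lists a height bound and a reverse Poincar\'e inequality. We prove estimates of these two types for a hypothetical shorter competitor. The height bound, Lemma \ref{lem:height}, is an abstract form of an estimate of Liu and Sussmann \cite{LS}, which is also used in \cite{CJ,RSS}. In Section \ref{sec:height} we apply it to all iterated integrals at once. This gives a localization lemma that is uniform in the length of the curve, and so survives the blow-up at a junction.

In Section \ref{sec:graph} we realize $K$ in an algebraic graph whose branches are tangent to high order. We place the graph in a large affine space in which many planar projections send it into a parabola. Loops in a parabola have trivial iterated integrals, so the graph lifts to the Carnot group defined by these projections. In Section \ref{sec:proofs} we show that the excess $\cE$ and the squared $L^2$ height $J$ of a shorter competitor would satisfy $J\le C\cE^3$ and $\cE\le CJ^{7/20}$. This is impossible for small $J>0$.

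\section{Iterated integrals, height bound and first consequences}\label{sec:height}

We write $\pi$ for the projection of a Carnot group onto its first layer $V$. The \emph{lift} of a Lipschitz curve $\sigma:[0,L]\to V$ is the horizontal curve with control $\dot\sigma$ that starts from the identity. Two curves in $V$ are \emph{$s$-equivalent} if they have the same initial point and their lifts to $\F_s(V)$ have the same final point.

For a word $w=\alpha_1\cdots\alpha_k$ with letters in $V^*$ we set $|w|:=k$ and
\[
S_w(t):=\int_{0<t_1<\dots<t_k<t}\alpha_1(\dot\sigma(t_1))\cdots\alpha_k(\dot\sigma(t_k))\,dt_1\cdots dt_k .
\]
We let $S_\emptyset:=1$ and $S_w[\sigma]:=S_w(L)$. The following facts are classical; see \cite{Chen,Ree} and \cite[Chapter~7]{FV}.
\begin{enumerate}[label=(S\arabic*)]
\item Two curves with the same initial point are $s$-equivalent if and only if their integrals $S_w[\,\cdot\,]$ agree for $|w|\le s$.
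\item The product $S_u(t)S_w(t)$ is the sum of $S_z(t)$ over all shuffles $z$ of $u$ and $w$, counted with multiplicity.
\item For $t\le t'$ one has $S_w(t')=\sum_{w=w'w''}S_{w'}(t)\,S_{w''}[\sigma|_{[t,t']}]$.
\item Iterated integrals are continuous under uniform convergence of curves with bounded Lipschitz constants and domains.
\end{enumerate}
By (S1) and (S2), a $1$-form with polynomial coefficients of degree less than $s$ has the same integral on $s$-equivalent curves.

\begin{lemma}[Height bound]\label{lem:height}
Let $Z:[0,L]\to\R^m$ be $\Lambda$-Lipschitz with $Z(0)=0$, and let $u_1,\dots,u_m:[0,L]\to[-1,1]$ be measurable functions with $\int_0^LZ_j^2u_j\,dt=0$. Assume that $u_j\ge\kappa$ for all $j$ outside a set $B$ with $\leb(B)\le\beta$, where $0<\kappa\le1$. Then
\[
\sup|Z|\le C\Lambda\beta,\qquad\int_0^L|Z|^2\,dt\le C\Lambda^2\beta^3,
\]
where $C$ depends only on $\kappa$.
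\end{lemma}

\begin{proof}
Let $H:=\sup|Z|$. Summing over $j$ gives $\kappa\int_{[0,L]\setminus B}|Z|^2\le\int_B|Z|^2$, and hence $\int_0^L|Z|^2\le2\beta H^2/\kappa$. Since $|Z|$ rises from $0$ to $H$ with slope at most $\Lambda$, we also have $\int_0^L|Z|^2\ge H^3/(3\Lambda)$. Both estimates follow.
\end{proof}

Let $P\subset V$ be a linear subspace. We fix an orthonormal basis of $V^*$ that contains a basis of the annihilator of $P$, and we take our letters from it. The letters that annihilate $P$ are called \emph{normal}, and so are the words whose first letter is normal. Along a curve contained in $P$ we have $S_w\equiv0$ for every normal word $w$. We denote by $U_k(t)$ the vector of all $S_w(t)$ with $w$ normal and $|w|\le k$.

\begin{lemma}[Localization]\label{lem:local}
Given $\kappa\in(0,1]$, $\beta,\eps>0$ and $k\ge1$, there is $s=s(\kappa,\beta,\eps,k,\dim V)$ with the following property. Let $\sigma:[0,L]\to V$ have unit speed and be $s$-equivalent to a curve contained in $P$. Assume that $\leb(\{\ell(\dot\sigma)<\kappa\})\le\beta$ for some unit covector $\ell$. Then
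\[
\leb(\{|U_k|>\eps\})\le3\beta/\kappa .
\]
\end{lemma}

Notice that $s$ does not depend on $L$, and that the bound does not depend on $k$ or $\eps$.

\begin{proof}
By (S1) and (S2), for every polynomial $Q$ with $Q(0)=0$ and $k\deg Q<s$ we have
\begin{equation}\label{eq:Q}
\int_0^LQ(U_k)\,\ell(\dot\sigma)\,dt=0 .
\end{equation}
So, if $s>2k$, Lemma \ref{lem:height} applies to each component of $U_k$. The function $S_\alpha$ is $1$-Lipschitz for each letter $\alpha$, and the Lipschitz constant of $S_{w\alpha}$ is at most $\sup|S_w|$. By induction on the length of the words we obtain
\[
\sup|U_k|^2\le A,\qquad\int_0^L|U_k|^2\,dt\le A,
\]
with $A=A(\kappa,\beta,k,\dim V)$.

Let $\chi:[0,\infty)\to[0,1]$ be continuous, vanish near $0$ and equal $1$ on $[\eps^2,\infty)$. Approximating $\chi(x)/x$ uniformly, we find a polynomial $R$ with $|R(x)-\chi(x)|\le\beta x/A$ on $[0,A]$. If also $s>2k\deg R$, then \eqref{eq:Q} gives $\int\chi(|U_k|^2)\,\ell(\dot\sigma)\,dt\le\beta$. The set $B:=\{\ell(\dot\sigma)<\kappa\}$ contributes at least $-\beta$ to this integral. Therefore $\kappa\,\leb(\{|U_k|>\eps\}\setminus B)\le2\beta$, and the claim follows.
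\end{proof}

\begin{lemma}\label{lem:planar}
Let $\sigma_n$ be unit speed curves starting in $P$. Let $t_n\le t_n'$ be times, with $t_n'-t_n$ bounded, such that $S_w(t_n)\to0$ and $S_w(t_n')\to0$ along $\sigma_n$ for every normal word $w$. Assume that the restrictions $\sigma_n|_{[t_n,t_n']}$, translated in time, converge uniformly to a curve $\sigma$. Then $\sigma$ starts in $P$, and $\int_\sigma\omega=0$ for every continuous $1$-form $\omega$ that vanishes near $P$.
\end{lemma}

\begin{proof}
For a normal letter $y$ we have $y(\sigma_n(t_n))=S_y(t_n)\to0$, so $\sigma$ starts in $P$. Nonempty prefixes of normal words are normal. Hence (S3) and (S4) give $S_w[\sigma]=0$ for every normal $w$.

The same then holds for every word containing a normal letter, by induction on the position of the first such letter. Indeed, write the word as $uyv$, where $y$ is normal and $u$ has no normal letter. In the expansion (S2) of $0=S_u[\sigma]S_{yv}[\sigma]$ the word $uyv$ occurs once, and in all the other words a normal letter occurs earlier.

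Let $\rho^2$ be the sum of the squares of the normal letters. By (S2) we get $\int_\sigma\rho^2\omega'=0$ for all polynomial $1$-forms $\omega'$, and by approximation for all continuous ones. It remains to take $\omega'=\omega/\rho^2$.
\end{proof}

\section{Bridges, switches and the lifting group}\label{sec:graph}

In this section $K$ is a finite metric space with $|K|\ge2$ that satisfies (iii) of Theorem \ref{thm:finite}. Since Carnot groups have dilations, we may assume that $K$ has diameter less than $1$. Let $\mu$ be the least positive value of $d(a,b)+d(b,c)-d(a,c)$ for $a,b,c\in K$, and let $\eta:=\mu/(4|K|^2)$. Taking $c=a$ shows that distinct points of $K$ have distance at least $8\eta$.

Let $\T:=\R^4/(2\pi\mathbb Z)^4$ be the flat torus, with coordinates $\theta_1,\dots,\theta_4$. We place the points of $K$ in $\T$ within distance $\eta/2$ of the origin, in such a way that the circles $C_b:=b+\R e_1$ are disjoint. The letter $d$ still denotes the given metric of $K$.

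For each $b$ we choose distinct numbers $t_{ba}$, $a\in K\setminus\{b\}$, with $0<|t_{ba}|<\eta$, such that
\begin{equation}\label{eq:signs}
t_{ba}\,t_{bc}<0\qquad\text{whenever $a$ and $c$ are adjacent in }O_b .
\end{equation}
This is possible because $O_b$ is bipartite. The points $z_{ba}:=b+t_{ba}e_1$ are called \emph{switches}.

\begin{lemma}\label{lem:circles}
There are smooth embedded circles $C_{ab}=C_{ba}\subset(-\pi,\pi)^4$, one for each pair $a\ne b$, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item All the circles $C_b$ and $C_{ab}$ are pairwise disjoint, except that $C_{ab}\cap C_b=\{z_{ba}\}$.
\item In the coordinates $(x,y)\in\R\times\R^3$ centered at $z_{ba}$, the circle $C_{ab}$ is locally a graph $y=x^8e+O(|x|^9)$, with $e\neq0$.
\item One arc of $C_{ab}$ between $z_{ab}$ and $z_{ba}$, called the \emph{bridge}, has length $d(a,b)-|t_{ab}|-|t_{ba}|$. It leaves $z_{ab}$ pointing away from $a$, and it leaves $z_{ba}$ pointing away from $b$. The other arc has length greater than $1$.
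\item $C_{ab}$ is the zero set of a trigonometric polynomial map $\T\to\R^3$ for which $0$ is a regular value.
\end{enumerate}
\end{lemma}

\begin{proof}
The prescribed length of a bridge exceeds $6\eta$, while its end-points are less than $3\eta$ apart. So we obtain smooth circles satisfying (a)--(c) by drawing short arcs as in (b) and joining them by disjoint curves of suitable lengths. We now modify one circle at a time in order to achieve (d).

The map $(3-\sum_j\cos\theta_j,\sin\theta_3,\sin\theta_4)$ has $0$ as a regular value, and its zero set is a circle in $(-\pi,\pi)^4$. Any two embedded circles in a four-dimensional cube are ambient isotopic. Hence $C_{ab}$ is the regular zero set of a smooth map $u^0:\T\to\R^3$.

Let $\mathcal U$ be the set of smooth maps in a small $C^{10}$ ball around $u^0$ that have the same $8$-jets as $u^0$ at $z_{ab}$ and $z_{ba}$. By the implicit function theorem, the zero set of each $u\in\mathcal U$ is a nearby circle satisfying (b), with a uniform remainder. It therefore satisfies (a) and (c) as well, except for the exact length of the bridge.

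This length is continuous on $\mathcal U$. It takes values on both sides of the prescribed one, as we see by deforming the bridge near an interior point of nonzero curvature. The trigonometric polynomial maps in $\mathcal U$ form a convex set. This set is dense in $\mathcal U$, because only finitely many continuous linear conditions are imposed. Hence one of its elements gives the prescribed length.
\end{proof}

Let $\Gamma$ be the union of all these circles. Each $C_b$ is the zero set of the functions $\cos\theta_j-\cos b_j$ and $\sin\theta_j-\sin b_j$, $j=2,3,4$. Multiplying one defining function of each circle in all possible ways, we obtain trigonometric polynomials $g_1,\dots,g_l$ that vanish on $\Gamma$ and satisfy
\begin{equation}\label{eq:product}
\prod_{C'}\dist(\theta,C')\le C\sum_i|g_i(\theta)|,\qquad\theta\in\T,
\end{equation}
where $C'$ ranges over the circles.

\begin{lemma}\label{lem:paths}
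Let $p\ne q$ be points of $K$. Every shortest path in $\Gamma$ from $p$ to $q$ has length $d(p,q)$ and is a regular embedded arc of class $C^7$. It crosses each switch that it meets as a graph over the coordinate $x$.
\end{lemma}

\begin{proof}
The path through the bridge of $C_{pq}$ has length $d(p,q)<1$. So a shortest path avoids the long arcs of the circles. Being simple, it crosses $m\le|K|^2/2$ bridges, which belong to circles $C_{b_{i-1}b_i}$ with $b_0=p$ and $b_m=q$. Its length is at least $\sum_id(b_{i-1},b_i)-2m\eta$.

If $b_{i-1}$ and $b_{i+1}$ were not adjacent in $O_{b_i}$ for some $0<i<m$, this would be at least $d(p,q)+\mu-2m\eta>d(p,q)$. Thus, by \eqref{eq:signs}, the path enters and leaves each intermediate circle $C_{b_i}$ on opposite sides of $b_i$. By (c) it never reverses direction at a switch, and its length is $\sum_id(b_{i-1},b_i)\ge d(p,q)$. The regularity follows from (b).
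\end{proof}

Let $\cP_m$ be the space of functions on $\T$ that are polynomials of degree at most $m$ in the $\cos\theta_j$ and $\sin\theta_j$. There are finitely many shortest paths $\gamma$ between points of $K$. Along each of them some smooth function has positive derivative, and hence so does some trigonometric polynomial. We fix $D\ge1$ so large that all $g_i$ belong to $\cP_{2D}$ and
\begin{equation}\label{eq:monotone}
\text{for each such $\gamma$ there is $f\in\cP_D$ with $(f\circ\gamma)'>0$.}
\end{equation}

We identify a point of $\T$ with its evaluation functional in $\cP_{2D}^*$. Then $\T$ lies in the affine space $\{\xi(1)=1\}$. On the parallel vector space $\{\xi(1)=0\}$ we use the Euclidean norm
\[
|\xi|^2:=c_D\sum_{k\in\mathbb Z^4,\ 0<|k_1|+\dots+|k_4|\le2D}\big(\xi(\cos k\cdot\theta)^2+\xi(\sin k\cdot\theta)^2\big).
\]
The induced metric on $\T$ is $c_D\sum_k(k\cdot d\theta)^2$. By symmetry, this is the original flat metric for a suitable constant $c_D$, which we fix. We set
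\[
E:=\{\xi\in\cP_{2D}^*:\xi(1)=1,\ \xi(g_1)=\dots=\xi(g_l)=0\},
\]
so that $E\cap\T=\Gamma$, and we let $V$ be the vector space parallel to $E$.

To $\xi\in E$ we associate its \emph{variance}, the quadratic form
\[
\Delta_\xi(f):=\xi(f^2)-\xi(f)^2,\qquad f\in\cP_D .
\]
We fix a norm on quadratic forms and write $\Phi(\xi):=\|\Delta_\xi\|$. As in the moment problem, the variance detects evaluation functionals.

\begin{lemma}\label{lem:variance}
Let $\xi$ range in a bounded subset of $E$, and let $c$ be a point of $\T$ nearest to $\xi$. Then
\[
|\xi-c|\le C\Phi(\xi),\qquad\prod_{C'}\dist(c,C')\le C\Phi(\xi).
\]
In particular, $\Phi(\xi)=0$ if and only if $\xi\in\Gamma$.
\end{lemma}

\begin{proof}
By polarization, $|\xi(fg)-\xi(f)\xi(g)|\le C\Phi(\xi)$ for monomials $f,g$ of degree at most $D$ in the $\cos\theta_j$ and $\sin\theta_j$. Set $\zeta_j:=(\xi(\cos\theta_j),\xi(\sin\theta_j))$. By induction on the degree, the value of $\xi$ on a monomial of degree at most $2D$ differs by at most $C\Phi(\xi)$ from the value of that monomial at $(\zeta_1,\dots,\zeta_4)$. In particular $\big||\zeta_j|^2-1\big|\le C\Phi(\xi)$. Replacing each $\zeta_j$ by a nearest unit vector, we find a point of $\T$ within distance $C\Phi(\xi)$ of $\xi$.

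The second estimate follows from \eqref{eq:product} and $g_i(c)=(c-\xi)(g_i)$.
\end{proof}

\begin{definition}[Lifting group]
For $f\in\cP_D$ let $A_f(\xi):=(\xi(f),\xi(f^2))\in\R^2$. The restriction of $A_f$ to $V$ induces a homomorphism $\F_s(V)\to\F_s(\R^2)$ that commutes with dilations. We define $G_s$ as the quotient of $\F_s(V)$ by the intersection of the kernels of these homomorphisms.
\end{definition}

This intersection corresponds to a graded ideal. The ideal meets $V$ trivially, because the squares $f^2$ span $\cP_{2D}$. Hence $G_s$ is a Carnot group with first layer $V$. We denote its distance by $d_s$.

\begin{lemma}\label{lem:lift}
There is a map $\iota:K\to G_s$ with $d_s(\iota(p),\iota(q))\le d(p,q)$. Moreover, for $p,q\in K$ there is a unit speed curve $\sigma$ in $E$ from $p$ to $q$, of length $d_s(\iota(p),\iota(q))$, such that
\begin{equation}\label{eq:star}
\int_{A_f\circ\sigma}Q(a,b)\,da=\int_{f(p)}^{f(q)}Q(a,a^2)\,da
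\end{equation}
for all $f\in\cP_D$ and all polynomials $Q$ on $\R^2$ of degree less than $s$.
\end{lemma}

\begin{proof}
The map $A_f$ sends $\Gamma$ into the parabola $\{b=a^2\}$. The iterated integrals of a curve in this parabola depend only on its end-points. So, by (S1), closed Lipschitz curves in $\Gamma$ have closed lifts in $G_s$. We fix a base point in $\Gamma$ and define $\iota(p)$ as the final point of the lift of any Lipschitz path in $\Gamma$ from the base point to $p$. The inequality follows from Lemma \ref{lem:paths}.

Let $\sigma$ be the projection of a length minimizer from $\iota(p)$ to $\iota(q)$, translated so as to start at $p$. Its lift has the same final point as the lift of any path $\gamma$ in $\Gamma$ from $p$ to $q$. Hence $A_f\circ\sigma$ and $A_f\circ\gamma$ are $s$-equivalent, which gives \eqref{eq:star}.
\end{proof}

\begin{lemma}[Compactness]\label{lem:compact}
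Fix $p\ne q$ in $K$, and let $\sigma_s:[0,L_s]\to E$ be curves given by Lemma \ref{lem:lift} for infinitely many $s$. Along a subsequence, $L_s\to d(p,q)$ and $\sigma_s$ converges uniformly to a shortest path of $\Gamma$, parametrized by arclength.
\end{lemma}

\begin{proof}
A subsequence converges to a $1$-Lipschitz curve $\sigma:[0,L]\to E$ from $p$ to $q$, with $L\le d(p,q)$. This curve satisfies \eqref{eq:star} for all polynomials $Q$, and hence for all continuous $Q$. We take $Q=ja^{j-1}\chi(b-a^2)$, where $\chi(0)=1$, and let $\chi$ decrease to the indicator function of $\{0\}$. This gives
\begin{equation}\label{eq:powers}
\int_{\{t\,:\,\Delta_{\sigma(t)}(f)=0\}}j\,\sigma(f)^{j-1}\,\dot\sigma(f)\,dt=f(q)^j-f(p)^j,\qquad j\ge1.
\end{equation}

Let $I:=\sigma^{-1}(\Gamma)$. For $t\notin I$ the quadratic form $\Delta_{\sigma(t)}$ is nonzero, so it vanishes only on a null subset of $\cP_D$. By Fubini's theorem, for a.e.\ $f$ we may replace the domain of integration in \eqref{eq:powers} by $I$. The resulting identity holds for all $f$, by continuity. At a.e.\ $t\in I$ the vector $\dot\sigma(t)$ is tangent to $\T$. The powers $f^j$ span all trigonometric polynomials, which are dense in $C^1(\T)$. We conclude that
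\[
\int_Idh(\dot\sigma)\,dt=h(q)-h(p)\qquad\text{for all }h\in C^1(\T).
\]

We regard the switches and the points of $K$ as the vertices of $\Gamma$. Given $\eps>0$, we choose $h$ constant near each vertex, and equal there to the distance in $\Gamma$ of that vertex from $p$. We can interpolate these values along the edges with slope at most $1+\eps$. At a.e.\ $t\in I$, either $\sigma(t)$ is a vertex or $\dot\sigma(t)$ is tangent to $\Gamma$. By Lemma \ref{lem:paths} we get $d(p,q)\le(1+\eps)\leb(I)$.

Thus $\leb(I)=L=d(p,q)$. Since $I$ is closed, $\sigma$ is contained in $\Gamma$, and the claim follows.
\end{proof}

\section{Proof of the main results}\label{sec:proofs}

We call a function $h$, defined near $0\in\R$ with values in $S^{r-1}$, a \emph{minimizing control} if its restriction to some interval $[-T,T]$ is the control of a length minimizer in some CC space. We use the following two results of Monti, Pigati and Vittone.
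\begin{enumerate}[label=(T\arabic*)]
\item If $h$ is a minimizing control and $\eta_i\downarrow0$, then a subsequence of $h(\eta_i\,\cdot)$ converges in $L^2_{loc}(\R)$ to a minimizing control.
\item If $h$ is a minimizing control, there is a sequence $\eta_i\downarrow0$ such that $h(\eta_i\,\cdot)$ converges in $L^2_{loc}(\R)$ to a constant.
\end{enumerate}
For (T1) see \cite[Proposition~3.2 and Theorem~3.6]{MPV2}. The proof given there identifies the weak limit with the control of a unit speed minimizer, so the convergence is strong. Statement (T2) is \cite[Theorem~1.1]{MPV}, in the form given in the last remark of that paper.

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Clearly (i) implies (ii).

\medskip
\emph{Step 1.} We prove that (ii) implies (iii). Let $K\subset M$ and $b\in K$. Small closed balls of the length space $M$ are compact. Hence, for small $T>0$ and each $a\in K\setminus\{b\}$, there is a length minimizer $\gamma_a:[0,T]\to M$ with $\gamma_a(0)=b$ and $d(\gamma_a(T),a)=d(b,a)-T$. Let $h_a$ be its control.

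If $a$ and $c$ are adjacent in $O_b$, then $d(\gamma_a(T),\gamma_c(T))\ge2T$. Therefore
\[
h_{ac}(t):=\begin{cases}-h_a(-t)&\text{if }t<0,\\ h_c(t)&\text{if }t>0\end{cases}
\]
is a minimizing control. We apply (T2) to one edge of $O_b$. By (T1) we can pass to a subsequence along which the rescalings of all the $h_{ac}$ converge. The limits give a new family $(h_a)$, indexed by the non-isolated vertices, for which all $h_{ac}$ are minimizing controls and one of them is constant.

Constants are unchanged by rescaling. So, after repeating this for every edge, we obtain constant unit vectors $h_a$ with $h_c=-h_a$ whenever $a$ and $c$ are adjacent. This excludes odd cycles.

\medskip
\emph{Step 2.} We now assume (iii) and show that the map $\iota$ of Lemma \ref{lem:lift} is isometric for large $s$. Otherwise there are $p\neq q$ such that $L_s<d(p,q)$ for infinitely many $s$. By Lemma \ref{lem:compact} we may assume that $\sigma_s$ converges uniformly to a shortest path $\gamma$ of $\Gamma$.

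From now on $s$ is large, we write $\sigma:=\sigma_s$, and constants do not depend on $s$. Integrals are taken over $[0,L_s]$. We set $\Phi(t):=\Phi(\sigma(t))$ and
\[
J:=\int\Phi^2\,dt .
\]
Then $J\to0$. Moreover $J>0$, since otherwise $\sigma$ would be a path in $\Gamma$ shorter than $d(p,q)$.

Let $c(t)$ be the nearest point projection of $\sigma(t)$ onto $\T$. At a point of $\T$, the differential of this projection is the orthogonal projection onto the tangent space. Hence $|\dot c|\le C$ and, by Lemma \ref{lem:variance},
\begin{equation}\label{eq:proj}
|\ang{\dot c-\dot\sigma,v}|\le C\Phi\,|v|\qquad\text{for }v\in T_{c(t)}\T .
\end{equation}

We extend $\gamma$ slightly beyond its end-points, along $C_p$ and $C_q$. In a thin tube around $\gamma$ in the flat torus, let $\tau$ be the arclength parameter of the nearest point of $\gamma$. In flat coordinates,
\[
\nabla\tau(\theta)=\frac{\gamma'(\tau)}{1-\ang{\theta-\gamma(\tau),\gamma''(\tau)}} .
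\]
Let $\rho(t)$ be the distance of $c(t)$ from $\gamma$, let $k(t):=|\gamma''(\tau(c(t)))|$, and let $w(t)\in T_{c(t)}\T$ be the unit vector in the direction of $\nabla\tau$. By \eqref{eq:proj},
\[
L_s<d(p,q)=\int\ang{\nabla\tau(c),\dot c}\,dt\le\int\ang{w,\dot\sigma}\,dt+C\int(\Phi+k\rho)\,dt .
\]
Since $\dot\sigma$ and $w$ are unit vectors, we obtain the reverse Poincar\'e inequality
\begin{equation}\label{eq:reverse}
\cE:=\int|\dot\sigma-w|^2\,dt\le C\int(\Phi+k\rho)\,dt .
\end{equation}
In particular $\cE\to0$.

\medskip
\emph{Step 3.} We claim that
\begin{equation}\label{eq:J}
J\le C\cE^3 .
\end{equation}
Let $f$ be given by \eqref{eq:monotone}. Then $w(t)(f)=df(w(t))$ is bounded below by a positive constant. A quadratic form that vanishes on an open set is zero. So we can fix $f_1,\dots,f_m$, as close to $f$ as we wish, such that a quadratic form on $\cP_D$ is determined by its values at these points.

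The function $Z(t):=(\Delta_{\sigma(t)}(f_j))_j$ is uniformly Lipschitz, vanishes at $0$, and has norm comparable to $\Phi(t)$. Taking $Q=(b-a^2)^2$ in \eqref{eq:star} gives $\int Z_j^2\,\dot\sigma(f_j)\,dt=0$. The bounded functions $\dot\sigma(f_j)$ exceed a positive constant wherever $|\dot\sigma-w|$ is smaller than a suitable constant. By Chebyshev's inequality this holds outside a set of measure $C\cE$. Lemma \ref{lem:height} now gives \eqref{eq:J}.

\medskip
\emph{Step 4.} We claim that, at all times,
\begin{equation}\label{eq:krho}
k\rho\le C\big(\Phi^{3/4}+J^{7/20}+\cE^{14}\big).
\end{equation}
Around each time at which $\gamma$ crosses a switch we fix a small closed interval. Outside these intervals only one circle comes close to $c(t)$, and this circle coincides locally with $\gamma$. There Lemma \ref{lem:variance} gives $\rho\le C\Phi$, and \eqref{eq:krho} follows.

No three circles meet, so the same lemma gives $\dist(c,\Gamma)^2\le C\Phi$ at all times. The function $\dist(c(t),\Gamma)$ is uniformly Lipschitz and vanishes at $0$. Therefore
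\begin{equation}\label{eq:fifth}
\sup_t\dist(c(t),\Gamma)^5\le C\int\dist(c,\Gamma)^4\,dt\le CJ .
\end{equation}

Let $I$ be one of the intervals. We write $c(t)=(x(t),y(t))$ in the coordinates of the switch, with $x$ increasing along $\gamma$. Near the switch, $\gamma$ is a graph $y=\psi(x)$, and $\Gamma$ is the union of $\gamma$ and a second graph $y=\widetilde\psi(x)$. By Lemma \ref{lem:circles}(b), $|\psi''|\le C|x|^6$ and $|\psi-\widetilde\psi|$ is comparable to $|x|^8$. Set $\delta:=|y-\psi(x)|$ and $\widetilde\delta:=|y-\widetilde\psi(x)|$. On $I$ we have
\[
\rho\le\delta,\qquad k\le C(|x|+\delta)^6,\qquad\delta\widetilde\delta\le C\Phi,\qquad\min\{\delta,\widetilde\delta\}\le h:=CJ^{1/5},
\]
where the last two bounds come from Lemma \ref{lem:variance} and \eqref{eq:fifth}. We choose $r_0:=Ch^{1/8}$ so that $|\psi-\widetilde\psi|\ge3h$ for $|x|\ge r_0$. When $|x(t)|\ge r_0$, exactly one of the two closed conditions $\delta\le h$ and $\widetilde\delta\le h$ holds. By uniform convergence, it is the first one at the end-points of $I$.

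We show that $c$ cannot travel far along the wrong branch. Suppose that $x(t)>r_0$ and $\delta(t)>h$. By connectedness there is a later time $t'\in I$ with $x(t')\le r_0$. By \eqref{eq:proj}, $\dot x>0$ wherever $|\dot\sigma-w|$ is smaller than a suitable constant. Hence $x(t)-x(t')\le C\cE$. The case $x(t)<-r_0$ is symmetric, with an earlier time $t'$. We have proved that
\[
\delta(t)\le h\qquad\text{whenever }|x(t)|>r_1:=r_0+C\cE .
\]

If $|x|>r_1$, then $\delta\le C|x|^8$ and $|x|^8\le C\widetilde\delta$, so that
\[
k\rho\le C|x|^6\delta\le C(|x|^8\delta)^{3/4}\le C\Phi^{3/4}.
\]
If $|x|\le r_1$, then $\delta\le h+Cr_1^8\le Cr_1^8$, so that
\[
k\rho\le Cr_1^{14}\le C(J^{7/20}+\cE^{14}).
\]
This proves \eqref{eq:krho}.

\medskip
\emph{Step 5.} By \eqref{eq:reverse}, \eqref{eq:krho} and H\"older's inequality,
\[
\cE\le C\big(J^{1/2}+J^{3/8}+J^{7/20}+\cE^{14}\big).
\]
Since $J$ and $\cE$ tend to $0$, we get $\cE\le CJ^{7/20}$. Then \eqref{eq:J} gives $J\le CJ^{21/20}$, which contradicts $0<J\to0$.
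\end{proof}

We turn to networks. A compact connected set with finite measure $\haus$ is connected by injective Lipschitz curves \cite[Section~4.4]{AT}. Hence a competitor contains a finite tree that joins the given points, called \emph{terminals}, and whose leaves are terminals. If the competitor is strictly larger than this tree, then so is its measure. It is therefore enough to compare such trees.

\begin{proof}[Proof of Theorem \ref{thm:stars}]
\emph{Step 1.} Let $\cT\subset\F_s(V)$ be a tree of length at most $N$ joining the terminals $p_i:=\exp(v_i)$. Let $o_i$ be the point at which the path from $p_i$ first meets the subtree spanned by the other terminals. Since $N\ge3$, the point $o_i$ is the median of three distinct terminals. The arcs $\cT_i:=[o_i,p_i]$ have disjoint interiors, and $[p_i,p_j]$ contains $\cT_i$ and $\cT_j$.

Let $u$ be the control of $\cT_i$, oriented towards $p_i$, and set
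\[
e_i:=\frac12\int_{\cT_i}|u-v_i|^2\,dt=\haus(\cT_i)-1+\ang{v_i,\pi(o_i)} .
\]
Let $e_0$ be the length of $\cT\setminus\bigcup_i\cT_i$. Since $\haus(\cT)\le N$, we have
\begin{equation}\label{eq:deficit}
e_0+\sum_{i=1}^Ne_i\le\sum_{i=1}^N\ang{v_i,\pi(o_i)}\le\lambda:=\sum_{i=1}^N|\pi(o_i)|\le N(N+1).
\end{equation}
If $\lambda=0$, then each $\cT_i$ is a leg of the star, and $\cT$ is the star.

Assume by contradiction that a tree with $\lambda>0$ exists for infinitely many $s$. We dilate it by $R:=1/\lambda$ and keep the same notation. Now $p_i=\exp(Rv_i)$, the number $R$ is bounded away from $0$, and
\begin{equation}\label{eq:normal}
\haus(\cT)\le NR,\qquad e_0+\sum_ie_i\le1,\qquad\sum_i|\pi(o_i)|=1 .
\end{equation}

\medskip
\emph{Step 2.} We truncate the tree at a bounded distance from the points $o_i$. For $i\ne j$, let $\sigma_{ij}$ be the projection of the arc $[p_i,p_j]$. It is $s$-equivalent to the broken line from $Rv_i$ through $0$ to $Rv_j$, which lies in $P_{ij}:=\mathrm{span}\{v_i,v_j\}$.

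Let $\kappa:=\frac14\min_{i\ne j}|v_i-v_j|$, and let $\ell$ be the unit covector in the direction of $v_j-v_i$. Then $\ell(-v_i)=\ell(v_j)\ge2\kappa$. By \eqref{eq:normal},
\[
\leb(\{\ell(\dot\sigma_{ij})<\kappa\})\le e_0+2(e_i+e_j)/\kappa^2\le\beta:=2/\kappa^2 .
\]
Let $U^{ij}_k$ be the vector $U_k$ associated with $\sigma_{ij}$ and $P_{ij}$. By Lemma \ref{lem:local} there are $k_s\to\infty$, with $k_s\le s$, and $\eps_s\to0$ such that
\begin{equation}\label{eq:good}
|U^{ij}_{k_s}|\le\eps_s\quad\text{on }[p_i,p_j],\quad\text{for all }i\ne j,
\end{equation}
outside a subset of $\cT$ of length at most $A:=3N^2\beta/\kappa$. The vector $U^{ij}_{k_s}$ vanishes at $p_i$ and $p_j$.

If $\haus(\cT_i)\ge A+4$, we choose $q_i\in\cT_i$ outside the exceptional set, at a distance along $\cT_i$ from $o_i$ between $3$ and $A+4$. In this case $\ang{v_i,\pi(q_i)}\ge-1+3-e_i\ge1$. Otherwise we set $q_i:=p_i$, so that $\ang{v_i,\pi(q_i)}=R$.

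The arc $[q_i,p_i]$ has length at least $R-\ang{v_i,\pi(q_i)}$. Removing these arcs, we are left with a tree $\cT'$ of bounded length such that
\[
\haus(\cT')\le\sum_i\ang{v_i,\pi(q_i)} .
\]

\medskip
\emph{Step 3.} We pass to a subsequence along which the combinatorial type of $\cT'$, with its marked points $o_i$ and $q_i$, is constant, and the lengths and the projections of the edges converge. In the limit we obtain a finite metric tree $\cT_\infty$, in which some edges may have collapsed, and a $1$-Lipschitz map $\phi:\cT_\infty\to V$.

Let $T_{ij}$ be the current given by integration along the image of $[q_i,q_j]$. By \eqref{eq:good} and Lemma \ref{lem:planar}, the point $\phi(q_i)$ lies in $P_{ij}$ and $T_{ij}$ is supported in $P_{ij}$.

Fix $i$. By assumption there are $j$ and $m$ such that $v_i,v_j,v_m$ are linearly independent. Then $\phi(q_i)\in P_{ij}\cap P_{im}=\R v_i$. By Step 2,
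\begin{equation}\label{eq:limit}
\phi(q_i)=a_iv_i\ \text{ with }a_i>0,\qquad\haus(\cT_\infty)\le\sum_ia_i .
\end{equation}
Since $\cT_\infty$ is a tree, we have $T_{ij}=T_{im}+T_{mj}$. So $T_{ij}$ is supported in
\[
P_{ij}\cap(P_{im}\cup P_{mj})=\R v_i\cup\R v_j .
\]
Its support contains the segment $[0,a_iv_i]$. Indeed, if an interior point of the segment were missing, there would be a smooth function $h$, locally constant near the support, with $h(a_iv_i)\ne h(a_jv_j)$. This contradicts $T_{ij}(dh)=h(a_jv_j)-h(a_iv_i)$.

\medskip
\emph{Step 4.} We have shown that $\phi(\cT_\infty)$ contains $\Sigma:=\bigcup_i[0,a_iv_i]$. By \eqref{eq:limit} and connectedness, $\phi(\cT_\infty)=\Sigma$. By the area formula, almost every point of $\Sigma$ has exactly one preimage.

By \eqref{eq:normal}, $\phi(o_i)\neq0$ for some $i$. The point $o_i$ is joined to three of the points $q_j$ by arcs that meet only at $o_i$. At least two of these arcs have images ending on legs of $\Sigma$ that do not contain $\phi(o_i)$. Both images then cover the segment $[0,\phi(o_i)]$, which is a contradiction.
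\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:step}]
\emph{Step 1.} Let $G$ have step $2$. For unit vectors $u,w$ in the first layer we have
\begin{equation}\label{eq:step2}
d(\exp(w),\exp(Ru))\le R-\ang{u,w}+O(1/R)\qquad\text{as }R\to\infty .
\end{equation}
This reflects the differentiability of the distance in horizontal directions \cite{LPS}. To check it, choose coordinates in a plane in which $u=(1,0)$ and $w=(a,b)$. Let $g$ be the quadratic polynomial with $g(a)=b$, $g(R)=0$ and $\int_a^Rg=-ab/2$. Its graph over $[a,R]$ has slope $O(1/R)$ and is $2$-equivalent to the broken line from $w$ through $0$ to $Ru$. This proves \eqref{eq:step2}.

The edges of a minimal network are length minimizers, and these are smooth in step $2$ \cite{GK}. Let $\gamma_1,\gamma_2$ be two edges leaving a branch point, which we may assume to be the identity. Let $u_1,u_2$ be their initial velocities. Suppose that $|u_1+u_2|>1$, and let $w$ be the unit vector in the direction of $u_1+u_2$.

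We replace the arcs $\gamma_i([0,\eps R])$ by three length minimizers, which join $\exp(\eps w)$ to the identity, to $\gamma_1(\eps R)$ and to $\gamma_2(\eps R)$. The dilation of $\gamma_i(\eps R)$ by $1/\eps$ tends to $\exp(Ru_i)$ as $\eps\to0$. So, by \eqref{eq:step2}, the increase in length is at most
\[
\eps\big(1-|u_1+u_2|+O(1/R)+o(1)\big),
\]
which is negative for $R$ large and then $\eps$ small. Hence all angles are at least $120^\circ$. For three such velocities we get $|u_1+u_2+u_3|^2\le0$. It follows that there are exactly three edges and that they meet at $120^\circ$.

\medskip
\emph{Step 2.} Let $n_1,n_2,n_3\in\R^2$ be unit vectors with zero sum, and let $v_i:=(n_i\cos\alpha,\sin\alpha)\in\R^3$, with $\alpha>0$ small. The angles between the $v_i$ are smaller than $120^\circ$. Let $\cT\subset\F_3(\R^3)$ be a tree of length at most $3$ joining the points $\exp(v_i)$.

We use the notation of the previous proof, without dilating. The three points $o_i$ coincide, and we denote their projection by $x=(x_1,x_2,x_3)$. By \eqref{eq:deficit},
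\[
e:=e_1+e_2+e_3\le3x_3\sin\alpha .
\]
Let $\nu_{ij}$ be the unit normal to $P_{ij}$ with positive third component. By $3$-equivalence, $\int\ang{\nu_{ij},\sigma_{ij}}^2\,\ell(\dot\sigma_{ij})\,dt=0$. We apply Lemma \ref{lem:height} with $\kappa=1/4$ and $\beta=32e$. Since $\sigma_{ij}$ passes through $x$, we get $|\ang{\nu_{ij},x}|\le Ce$, with $C$ independent of $\alpha$.

By symmetry the vector $\nu_{12}+\nu_{23}+\nu_{31}$ is vertical, and its norm tends to $3$ as $\alpha\to0$. Therefore $|x_3|\le Ce$, and so $e\le C\alpha e$. For small $\alpha$ this forces $e=0$. Then $x\in\R v_i$ for every $i$, so $x=0$ and $\cT$ is the star.
\end{proof}

\begin{remark}
Some assumption on the vectors $v_i$ is needed in Theorem \ref{thm:stars}, because corners are never minimal. Our proof gives no information on planar stars with three or more legs, and we leave their classification open. The steps in Theorems \ref{thm:finite} and \ref{thm:stars} come from compactness arguments, and we have no explicit bounds for them.
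\end{remark}

\begin{thebibliography}{99}

\bibitem{AT} L. Ambrosio, P. Tilli, \emph{Topics on analysis in metric spaces}, Oxford University Press, 2004.

\bibitem{CLN} N. Cavallucci, E. Le Donne, S. Nicolussi Golo, \emph{Carnot geodesics with H\"older controls}, arXiv:2610.38481.

\bibitem{Chen} K.-T. Chen, \emph{Integration of paths, geometric invariants and a generalized Baker--Hausdorff formula}, Ann. of Math. 65 (1957).

\bibitem{CJ} Y. Chitour, F. Jean, R. Monti, L. Rifford, L. Sacchelli, M. Sigalotti, A. Socionovo, \emph{Not all sub-Riemannian minimizing geodesics are smooth}, preprint, 2025.

\bibitem{FV} P. Friz, N. Victoir, \emph{Multidimensional stochastic processes as rough paths}, Cambridge University Press, 2010.

\bibitem{GK} C. Gol\'e, R. Karidi, \emph{A note on Carnot geodesics in nilpotent Lie groups}, J. Dynam. Control Systems 1 (1995).

\bibitem{HL16} E. Hakavuori, E. Le Donne, \emph{Non-minimality of corners in subriemannian geometry}, Invent. Math. 206 (2016).

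\bibitem{HL23} E. Hakavuori, E. Le Donne, \emph{Blowups and blowdowns of geodesics in Carnot groups}, J. Differential Geom. 123 (2023).

\bibitem{HaL} B. Hambly, T. Lyons, \emph{Uniqueness for the signature of a path of bounded variation and the reduced path group}, Ann. of Math. 171 (2010).

\bibitem{LP} E. Le Donne, N. Paddeu, \emph{Escape from compact sets of normal curves in Carnot groups}, arXiv:2304.03205.

\bibitem{LPS} E. Le Donne, A. Pinamonti, G. Speight, \emph{Universal differentiability sets and maximal directional derivatives in Carnot groups}, J. Math. Pures Appl. 121 (2019).

\bibitem{LZ} E. Le Donne, R. Z\"ust, \emph{Space of signatures as inverse limits of Carnot groups}, ESAIM Control Optim. Calc. Var. 27 (2021).

\bibitem{LM} G. P. Leonardi, R. Monti, \emph{End-point equations and regularity of sub-Riemannian geodesics}, Geom. Funct. Anal. 18 (2008).

\bibitem{Li} S. Li, \emph{Coarse differentiation and quantitative nonembeddability for Carnot groups}, J. Funct. Anal. 266 (2014).

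\bibitem{LS} W. Liu, H. J. Sussmann, \emph{Shortest paths for sub-Riemannian metrics on rank-two distributions}, Mem. Amer. Math. Soc. 118 (1995).

\bibitem{MR} T. Mietton, L. Rizzi, \emph{Branching geodesics in sub-Riemannian geometry}, Geom. Funct. Anal. 30 (2020).

\bibitem{MPV} R. Monti, A. Pigati, D. Vittone, \emph{Existence of tangent lines to Carnot--Carath\'eodory geodesics}, Calc. Var. Partial Differential Equations 57 (2018); arXiv:1609.07261.

\bibitem{MPV2} R. Monti, A. Pigati, D. Vittone, \emph{On tangent cones to length minimizers in Carnot--Carath\'eodory spaces}, SIAM J. Control Optim. 56 (2018); arXiv:1707.07990.

\bibitem{Ree} R. Ree, \emph{Lie elements and an algebra associated with shuffles}, Ann. of Math. 68 (1958).

\bibitem{RSS} T. Rossi, A. J. A. Schiavoni Piazza, A. Socionovo, \emph{Interior singularity and branching of geodesics in real-analytic sub-Riemannian manifolds}, arXiv:2603.23068.

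\end{thebibliography}

\end{document}
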